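\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bn}{{\boldsymbol{n}}}
\newcommand{\oX}{\overline{X}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How Much Do Stackelberg Leaders Reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With linear demand, or with many followers in a fixed number of periods, Stackelberg leaders reveal the competitive quantity. I determine how much of this survives when the number of periods is unrestricted. Firms have a common constant marginal cost. Demand has a negative slope, is smooth below the competitive quantity, has $m$ continuous derivatives at it, and satisfies the usual condition that makes first-order conditions sufficient for every arrival sequence. For fixed $k$, the worst-case error in inferring the competitive quantity from the first $k$ periods of a large market is of exact order $2^{-km}$. The lower bound comes from explicit markets where firms enter one at a time and ignore their followers, yet the first $k$ behave exactly as in a linear market of a different size. For infinitely differentiable demand in this class, the linear formulas hold in the limit however the followers arrive, but convergence can be arbitrarily slow.
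\end{abstract}

\emph{JEL}: C72, C73, D43, L13

\emph{Keywords}: sequential games, oligopolies, Stackelberg independence, competitive limit

\section{Introduction} \label{S:intro}

Can a regulator learn the size of a new market from the capacities of its first entrants? How accurate is the answer if demand is not linear? Does it matter whether the later entrants come all at once or one after another?

\citet{SI} gives two cases in which the inference is exact. With linear demand, a single first mover produces half of the competitive quantity whoever follows. With smooth non-linear demand, the same is true in the limit where the number of periods is fixed and one later period becomes crowded (his Proposition~2). It follows that if leaders' quantities do not depend on their followers, a property he calls Stackelberg independence, then they must be the quantities of the linear model (his Corollary~1). The explanation is that demand is almost linear near the competitive quantity. This suggests that only the number of followers should matter, and not their timing.

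In this paper, I show how far these results can be extended in that direction. I consider demand functions that have a negative slope, are smooth below the competitive quantity, and have $m$ continuous derivatives at it. I maintain throughout the standard regularity condition under which first-order conditions are sufficient and every arrival sequence has a unique equilibrium.

The first result is a lower bound. For every finite $m$, I construct a market in which firms that enter one at a time choose quantities that do not depend on the number of followers, but the first mover does not produce half of the competitive quantity. Moreover, the first $k$ entrants can behave exactly as in a linear market whose size differs by a fraction of order $2^{-km}$. No rule based on their quantities can separate the two markets, however many firms follow.

The second result is a matching upper bound. As the number of firms grows, in any manner, a simple estimate from the first $k$ periods has a relative error of order at most $2^{-km}$. For $k=1$ and large $m$, the worst case for this estimate is between about $\pi2^{-m}$ and $2\pi2^{-m}$. Roughly, each derivative of demand is worth one binary digit of the competitive quantity per observed period. In particular, infinitely differentiable demand gives the linear formulas in the limit along all arrival sequences. A last example shows that this convergence can be arbitrarily slow.

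The reason for the rate is that each round of backward induction does two things. It halves the markup, which moves the market to where demand is closer to linear. It also differentiates the followers' response, which magnifies ripples in the demand curve. Suppose that a ripple has size $p^m$ at markup $p$ and frequency $\tau$ in $\log p$. The first effect divides it by $2^m$ and the second multiplies it by about $\tau$. Hence only frequencies of about $2^m$ or more survive a long sequence of entrants. Since the price must fall when earlier firms produce more, such a ripple can move quantities only by about $2^{-m}$.

The linear model has been studied by \citet{daughety} and many others. \citet{anderson-engers} solve the model with one firm per period for a family of power demand functions. There the leader's share can differ from one half, because the slope of demand at the competitive quantity is zero or infinite. My examples instead agree with a linear function up to order $m$ at that point. \citet{boyer-moreaux} and \citet{robson} study the convergence of long hierarchies to the competitive outcome, and \citet{badev} give rates under linear demand. \citet{OSC} derives limits of the linear form for large sequential contests, and \citet{architecture} applies them to contest design. I am not aware of an earlier result that covers general demand and an unbounded number of periods under regularity alone, or that relates the limiting error to smoothness.

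Methodologically, I use the inverted best responses and the regularity condition of \citet{OSC}, written in terms of the markup. The examples are built from characteristic roots of a delay equation \citep{bellman-cooke}. The upper bound is a Tauberian argument and borrows three classical ideas. The first is Landau's theorem on Laplace transforms. The second is M.~Riesz's device for bounding a holomorphic function on a curve from bounds on its two sides \citep[see][]{breuer-simon}. The third is the use of test functions with bounded spectrum, as in \citet{graham-vaaler} and \citet{carneiro-littmann}.

\Cref{S:model} describes the model and gives the simplest example. \Cref{S:lower} states the lower bound. \Cref{S:limits} gives the upper bound and treats infinitely differentiable demand. \Cref{S:discussion} discusses the assumptions and what remains open. All proofs are collected in \cref{A:proofs}.

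\section{The Model} \label{S:model}

Identical firms produce a homogeneous good at constant marginal cost $c$. An arrival sequence $\bn=(n_1,\dots,n_T)$ has $n_t\ge1$ firms in period $t$. They observe the cumulative quantity $X_{t-1}$ of the earlier firms and choose their quantities simultaneously. Firm $i$ earns $x_i(P(X)-c)$, where $X$ is the total quantity. The sequence is commonly known, and I study pure-strategy subgame-perfect equilibria. The followers of period $t$ form the sequence $\bn^t=(n_{t+1},\dots,n_T)$, so $\bn^0=\bn$ and $\bn^T=\emptyset$. I call $(1,\dots,1)$ a \emph{hierarchy}. Let
\[
  N=N(\bn)=\prod_{t=1}^T(1+n_t).
\]
Then $N\to\infty$ if and only if the number of firms tends to infinity.

The competitive quantity $\oX_c>0$ satisfies $P(\oX_c)=c$, and $P(X)<c$ for $X>\oX_c$. I assume that $P'<0$ on $[0,\oX_c]$ and that $P$ is infinitely differentiable on $[0,\oX_c)$. I choose units so that $\oX_c=1$ and $P'(1)=-1$. All errors below are therefore fractions of the competitive quantity. It is convenient to describe demand by the shortfall from the competitive quantity at markup $p$,
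\[
  y(p)=1-P^{-1}(c+p),\qquad 0\le p\le p_\emptyset=P(0)-c .
\]
Thus $y(0)=0$, $y'(0)=1$, and $y(p_\emptyset)=1$. Linear demand is $y(p)=p$. When I specify a market by $y$, I set $P(X)=c+y^{-1}(1-X)$ on $[0,1]$ and continue $P$ linearly.

\subsection{Example} \label{SS:example}

Consider a hierarchy. Suppose that the last $j$ firms bring the markup to $p$ when the earlier firms leave them a shortfall $F_j(p)$, so that $F_0=y$. The firm just before them faces some shortfall $r$ and in effect chooses $p$ to maximize $p(r-F_j(p))$. Its first-order condition gives $F_{j+1}(p)=(pF_j(p))'$.

This step multiplies $p^z$ by $1+z$, whereas doubling the markup multiplies it by $2^z$. The two operations agree when
\begin{equation} \label{E:root}
  1+z=2^z .
\end{equation}
The root $z=1$ gives linear demand. There are also complex roots, such as $z\approx3.545+10.754\,\ii$. Take
\[
  y(p)=p+\varepsilon\Re p^z\approx p+\varepsilon\,p^{3.545}\cos(10.754\log p).
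\]
This demand function has three continuous derivatives. For $|\varepsilon|\le0.003$ it is regular in the sense defined below, by \cref{L:multiplier,L:criterion} in the appendix.

By \eqref{E:root}, $F_j(p)=y(2^jp)$. In a hierarchy of $T$ firms the equilibrium markup solves $F_T(p)=1$, so it equals $2^{-T}p_\emptyset$. The shortfall after $t$ firms is $F_{T-t}(2^{-T}p_\emptyset)=y(2^{-t}p_\emptyset)$, and firm $t$ produces
\begin{equation} \label{E:independent}
  x_t^*=y(2^{1-t}p_\emptyset)-y(2^{-t}p_\emptyset).
\end{equation}
This does not depend on $T$. However,
\[
  x_1^*=\frac12+\Bigl(\frac12-\Re\frac1{1+z}\Bigr)\varepsilon+O(\varepsilon^2),
\]
and the coefficient of $\varepsilon$ is about $0.47$. The market becomes competitive as $T\to\infty$, but the leader's quantity stays away from one half.

\subsection{Equilibria} \label{SS:equilibria}

Let $\theta=p\,\frac{d}{dp}$. For a general sequence, define
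\[
  F_\bn=\prod_{t=1}^T(1+n_t\theta)\,y,\qquad F_\emptyset=y .
\]

\begin{definition}[Regularity] \label{D:regular}
Demand is regular if there are numbers $p_\bn\in(0,p_{\bn^1}]$, one for each non-empty sequence $\bn$, such that
\begin{enumerate}
  \item $F_\bn(0+)=0$, $F_\bn'>0$ on $(0,p_\bn]$, and $F_\bn(p_\bn)=1$;
  \item $F_\bn>1$ on $(p_\bn,p_{\bn^1}]$.
\end{enumerate}
For $m\in\{2,3,\dots,\infty\}$, let $\cP_m$ be the set of regular demand functions that satisfy the assumptions above and are $m$ times continuously differentiable on $[0,\oX_c]$.
\end{definition}

This is Condition~1 of \citet{OSC} at positive markups, imposed for every $\bn$.\footnote{The numbering is that of the February 2018 version, arXiv:1802.04669. His inverted best response is $f_t(X)=1-F_{\bn^t}(P(X)-c)$.} As in his Theorem~1, it implies that the equilibrium is unique and that its markup is $p_\bn$. The cumulative quantity after period $t$ and the quantity of each firm in period $t$ are
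\begin{equation} \label{E:equilibrium}
  X_t^*=1-F_{\bn^t}(p_\bn),\qquad x_t^*=\theta F_{\bn^t}(p_\bn).
\end{equation}
To recall the argument, suppose that the followers $\bn^t$ turn a shortfall $F_{\bn^t}(p)$ into the markup $p\le p_{\bn^t}$. A firm in period $t$ that is left a shortfall $r\in(0,1]$ by the other firms in periods $1,\dots,t$ maximizes $p(r-F_{\bn^t}(p))$. The derivative is $r-F_{(1,\bn^t)}(p)$, which changes sign exactly once. At the maximum the firm produces $\theta F_{\bn^t}(p)$. Adding over the $n_t$ firms gives $F_{\bn^{t-1}}(p)=1-X_{t-1}$, which again has exactly one solution.

\subsection{Inference from the Leaders}

With linear demand, the shortfall left after any period equals the quantity of one firm in that period. An observer who has seen $k$ periods can therefore estimate the competitive quantity by
\[
  \hX_k=X_k^*+x_k^* .
\]
In particular, $\hX_1=(1+n_1)x_1^*$ is the estimate in \citet{SI}. The error that remains in large markets is
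\[
  \cE_k(P)=\limsup_{N(\bn)\to\infty}\bigl|\hX_k-1\bigr|,
\]
where $\bn$ ranges over all sequences with at least $k$ periods.

\section{Independence without Identification} \label{S:lower}

The example uses one root of \eqref{E:root}. Roots with larger real parts give smoother demand, and a combination of several roots controls several entrants at once.

\begin{proposition}[Lower Bound] \label{P:lower}
For each $k\ge1$ there is $c_k>0$ such that the following holds.
\begin{enumerate}
  \item For every finite $m\ge2$ and every $\Delta$ with $|\Delta|\le c_k2^{-km}$, there is $P\in\cP_m$ with competitive quantity $1$ such that in every hierarchy of at least $k$ firms,
  \[
    x_t^*=\frac{1+\Delta}{2^t},\qquad t=1,\dots,k .
  \]
  \item For every $\sigma\in(0,\pi)$ and all sufficiently large finite $m$, there is $P\in\cP_m$ with competitive quantity $1$ such that $2x_1^*\ge1+\sigma2^{-m}$ in every hierarchy.
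\end{enumerate}
In both cases $P$ is real analytic on $[0,1)$, and the quantity of each firm in a hierarchy is independent of the number of its followers.
\end{proposition}

The quantities in the first part are those of a linear market with competitive quantity $1+\Delta$. Consider any estimate based on the first $k$ quantities, even one that uses the true number of followers. It takes the same value in the two markets, so it misses by at least $|\Delta|/2$ in one of them.

The proposition shows that no finite number of derivatives at the competitive quantity is enough to extend Proposition~2 of \citet{SI} to a growing number of periods. Nor is it enough to obtain his Corollary~1 from independence within hierarchies. It does not conflict with his result that independence requires linearity, which assumes independence for all marginal costs and all two-period sequences.

The proof is in \cref{A:lower}, and the idea is as follows. Let $\omega=2^m$. Equation \eqref{E:root} has roots $z_l$ with real parts above $m$ and imaginary parts close to $l\omega$, for $l=1,2,\dots$. I take $y(p)=p+\omega^{-1}\Re\sum_l\gamma_lp^{z_l}$. Near $p=1$, the perturbation is approximately $\omega^{-1}h(\omega\log p)$ for a trigonometric polynomial $h$ with mean zero. For large $m$, the single inequality $h'>-1$ is enough for regularity of all games. The values $y(2^{-t}p_\emptyset)$ can then be prescribed by solving a linear system. The constant $\pi$ is the height of the sawtooth function with slope $-1$ and period $2\pi$.

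\section{Competitive Limits with Many Periods} \label{S:limits}

\subsection{The Examples Have the Worst Possible Order}

I now show that no demand function in $\cP_m$ and no timing of entry can produce a limiting error of larger order.

\begin{proposition}[Upper Bound] \label{P:upper}
For each $k\ge1$ there is $C_k<\infty$ such that $\cE_k(P)\le C_k2^{-km}$ for all finite $m\ge2$ and all $P\in\cP_m$. Moreover, $\sup_{P\in\cP_m}\cE_1(P)\le(2\pi+o(1))2^{-m}$ as $m\to\infty$.
\end{proposition}

Together, the two propositions give
\[
  c_k2^{-km}\le\sup_{P\in\cP_m}\cE_k(P)\le C_k2^{-km},
  \qquad
  \pi-o(1)\le2^m\sup_{P\in\cP_m}\cE_1(P)\le2\pi+o(1).
\]
The constants do not depend on how large the derivatives of $P$ are, and $P$ need not be close to linear. These features affect only how many firms it takes to approach the limit.

A Taylor expansion cannot prove this result. The equilibrium of a $T$-period game depends on $T$ derivatives of demand, and only $m$ of them are controlled. The missing information comes from the optimality of firms' choices in longer and shorter hierarchies. The proof in \cref{A:upper} takes Mellin transforms of the inverted best responses. One more firm multiplies the transform by $\mu(z)=(1+z)2^{-z}$ and subtracts a term that is bounded by means of that firm's profit. I solve this recursion using shorter hierarchies where $|\mu|<1$ and longer hierarchies where $|\mu|>1$. This shows that in a large market the inverted best response is linear up to frequencies of about $2^m$ and above. Since it crosses the level $1$ only once, the crossing point must be within order $2^{-m}$ of its linear value, in relative terms.

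\subsection{Infinitely Differentiable Demand}

Letting $m\to\infty$ removes the restriction on timing from Proposition~2 of \citet{SI}.

\begin{corollary}[Competitive Limits for All Arrival Sequences] \label{C:smooth}
Let $P\in\cP_\infty$ and fix $t$. Along any arrival sequences with at least $t$ periods and with the number of firms tending to infinity,
\[
  x_t^*-\frac{\oX_c}{\prod_{s=1}^t(1+n_s)}\to0
  \qquad\text{and}\qquad
  (\oX_c-X_T^*)\prod_{s=1}^T(1+n_s)\to\oX_c .
\]
\end{corollary}

Thus for $P\in\cP_\infty$, independence within hierarchies does imply $x_t^*=2^{-t}\oX_c$. The markup in a hierarchy falls like $2^{-T}$, so one might expect the leader's quantity to settle quickly too. The next result shows that no rate can be added to the corollary.

\begin{proposition}[No Rate of Convergence] \label{P:slow}
For every positive sequence $\varepsilon_T\to0$ there is $P\in\cP_\infty$ with competitive quantity $1$ such that $2x_1^*\ge1+\varepsilon_T$ in the hierarchy of $T$ firms, for infinitely many $T$.
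\end{proposition}

The construction damps each ripple $\Re p^z$ at very small markups, which makes it infinitely differentiable. A damped ripple eventually dies out under backward induction, but it can be made to last for any given number of rounds. I add up a sequence of ever smaller and longer-lived ripples.

\section{Discussion} \label{S:discussion}

The results separate two ways in which a market can become large. When followers crowd into a few periods, the local linear approximation of demand determines the leaders' quantities. When they arrive over many periods, it does so only up to an error that falls exponentially in the smoothness of demand. Observing more periods is valuable in the second case, because it multiplies the exponent.

The negative slope at the competitive quantity cannot be dropped. The polynomial $P(X)=c+(1-X)^3$ belongs to the family of \citet{anderson-engers}, and under it a single leader always produces $1/4$. Regularity also plays a substantial role in the proof of the upper bound, which uses it for all hierarchies, including those longer than the game being played. I make no claim about demand that is regular only for the observed sequence.

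Two questions remain open. I have not found the exact constant between $\pi$ and $2\pi$ in the first-period error. I have also assumed that the arrival sequence is commonly known, so the bounds do not cover firms that are uncertain about their followers.

\appendix

\section{Proofs} \label{A:proofs}

\subsection{Preliminaries}

Throughout, $z=\xi+\ii\tau$ and $\omega=2^m$. I rescale the markup by setting
\[
  f_\bn(q)=F_\bn(q/N),\qquad q_\bn=Np_\bn .
\]
With linear demand, $f_\bn(q)=q$ and $q_\bn=1$. In general,
\begin{equation} \label{E:step}
  f_\bn\bigl((1+n_1)r\bigr)=f_{\bn^1}(r)+n_1rf_{\bn^1}'(r).
\end{equation}
Regularity says that $q_\bn\le(1+n_1)q_{\bn^1}$, that $f_\bn$ rises from $0$ to $1$ on $(0,q_\bn]$ with a positive derivative, and that $f_\bn>1$ on $(q_\bn,(1+n_1)q_{\bn^1}]$. A term $p^z$ in $y$ contributes $\mu_\bn(z)q^z$ to $f_\bn$, where
\[
  \mu_\bn(z)=\prod_{t=1}^T\frac{1+n_tz}{(1+n_t)^z}.
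\]
I write $\mu(z)=(1+z)2^{-z}$ for the factor of a single firm.

\begin{lemma} \label{L:multiplier}
If $\xi\ge3$, or if $z\ge1$ is real, then $|\mu_\bn(z)|\le|\mu(z)|^{\log_2N}$. If $\mu(z)=1$, $\xi\ge3$, and some $n_t\ge2$, then $|\mu_\bn(z)|\le2(2/3)^\xi$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that $|1+nz|\le|1+z|^{\log_2(1+n)}$ for $n\ge1$. If $\xi\ge3$, then $|1+nz|\le n|1+z|$ and
\[
  n\le\Bigl(\frac{1+n}2\Bigr)^2=4^{\log_2(1+n)-1}\le|1+z|^{\log_2(1+n)-1}.
\]
If $z\ge1$ is real, then $(1+n)^{\log_2(1+z)}-1-nz$ is convex in $n$ and vanishes at $n=0$ and $n=1$, so it is non-negative for $n\ge1$. For the second claim, each factor of $\mu_\bn$ has modulus at most $n(2/(1+n))^\xi$. This equals $1$ at $n=1$ and decreases in $n\ge1$.
\end{proof}

\begin{lemma} \label{L:roots}
For each $\tau_0>0$ there is a root of $\mu(z)=1$ with $\tau_0\le\Im z\le\tau_0+14$. It satisfies $\Re z>\log_2\tau_0$, and $\Re z=\log_2\tau_0+o(1)$ as $\tau_0\to\infty$.
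\end{lemma}

\begin{proof}
For an integer $\nu$, the map $z\mapsto(\log(1+z)+2\pi\ii\nu)/\log2$, with the principal logarithm, sends the half-plane $\xi\ge1$ into itself. Its derivative has modulus at most $1/(2\log2)<1$, so it has a fixed point. This point is a root, and its imaginary part is within $\pi/(2\log2)$ of $2\pi\nu/\log2$. Since $3\pi/\log2<14$, a suitable $\nu$ exists. The remaining claims follow from $\tau_0<2^\xi=|1+z|\le\tau_0+15+\xi$.
\end{proof}

\begin{lemma} \label{L:criterion}
Let $y$ be smooth on $(0,2]$. Suppose that $f_\bn(0+)=0$ and $|f_\bn'-1|\le1/4$ on $(0,2]$ for all $\bn$, including $\emptyset$. Then $y$ defines a regular demand function.
\end{lemma}

\begin{proof}
Each $f_\bn$ is increasing on $(0,2]$ and reaches $1$ at a point $q_\bn\in[4/5,4/3]$. Hence $q_\bn<2q_{\bn^1}$. For $2\le q\le(1+n_1)q_{\bn^1}$, \eqref{E:step} gives $f_\bn(q)\ge3q/4>1$.
\end{proof}

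In the example of \cref{SS:example}, $|f_\bn'-1|\le|\varepsilon||z|2^{\xi-1}\le67|\varepsilon|$ on $(0,2]$, so the lemma applies.

\subsection{Proof of \texorpdfstring{\cref{P:lower}}{proposition 1}} \label{A:lower}

Let $z_l$ be a root given by \cref{L:roots} for $\tau_0=l\omega$. For complex numbers $\gamma_1,\dots,\gamma_H$, let
\begin{equation} \label{E:family}
  y(p)=p+\frac1\omega\Re\sum_{l=1}^H\gamma_lp^{z_l},
  \qquad
  h(s)=\Re\sum_{l=1}^H\gamma_le^{\ii ls}.
\end{equation}

\begin{lemma} \label{L:family}
Fix $H$, $B$, and $\eta\in(0,1/2)$, and let $R=1+m^{-2}$. For all sufficiently large $m$, if $\max_l|\gamma_l|\le B$ and $h'\ge-1+2\eta$, then $y$ defines a demand function in $\cP_m$. Moreover, $y$ is strictly increasing on $[0,R]$ and $p_\emptyset<R$.
\end{lemma}

\begin{proof}
Since $\Re z_l>m$, the function $y$ is $m$ times continuously differentiable on $[0,\infty)$, with $y'(0)=1$. It is analytic on $(0,\infty)$. We have
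\[
  f_\bn(q)=q+\frac1\omega\Re\sum_l\gamma_l\mu_\bn(z_l)q^{z_l}.
\]
Here $\mu_\bn(z_l)=1$ if $\bn$ is a hierarchy or empty, and $\mu_\bn(z_l)=o(1)$ otherwise, by \cref{L:multiplier}. All error terms refer to $m\to\infty$ and are uniform in $\bn$ and the coefficients.

By \cref{L:roots}, $z_l-1=m+\ii l\omega+O(1)$. Therefore
\[
  \frac{z_l}\omega q^{z_l-1}=\ii l\,q^me^{\ii l\omega\log q}+o(1)\qquad\text{uniformly on }(0,R].
\]
Indeed, both sides are $o(1)$ for $q\le1-m^{-1/2}$, while on the rest of the interval $\log q=o(1)$ and $q^m\le R^m=1+o(1)$. For hierarchies and for $\emptyset$, it follows that
\[
  f_\bn'(q)=1+q^mh'(\omega\log q)+o(1)\ge\eta\qquad\text{on }(0,R].
\]
For other sequences, $f_\bn'=1+o(1)\ge\eta$ there. Let $\rho=1-\eta/4$. In all cases $f_\bn'=1+o(1)$ on $(0,\rho]$.

Next, $|f_\bn(q)-q|=O(\rho^m)=o(m^{-2})$ on $(0,2\rho]$. Hence $f_\bn>1$ on $[R,2\rho]$, and $f_\bn$ reaches $1$ at a unique point $q_\bn=1+o(1)$ of $(0,R)$. In particular, $q_\bn<2q_{\bn^1}$.

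It remains to check that $f_\bn(q)>1$ when $q=(1+n_1)r\ge2\rho$ and $r\le R$. By \eqref{E:step},
\[
  f_\bn(q)=r\bigl(1+n_1f_{\bn^1}'(r)\bigr)+o(1).
\]
If $r\ge\rho$, this is at least $\rho(1+\eta)+o(1)>1$. If $r<\rho$, it is $q(1+o(1))+o(1)>1$.
\end{proof}

For every such market, $f_\bn=y$ in all hierarchies. Hence \eqref{E:independent} holds, and quantities in hierarchies are independent of the number of followers.

\begin{proof}[Proof of part 1]
It suffices to treat large $m$, because the classes $\cP_m$ are nested and $c_k$ can be reduced. Let $H=k+1$ and $q_*=1-(2^k-1)\Delta$. Choose the coefficients to solve
\begin{equation} \label{E:vandermonde}
  \sum_{l=1}^{k+1}\gamma_lq_*^{z_l}\Bigl(\frac\omega{1+z_l}\Bigr)^t=\omega^{t+1}(2^{k-t}-1)\Delta,\qquad t=0,\dots,k .
\end{equation}
The right side vanishes for $t=k$ and has modulus at most $2^kc_k$ for $t<k$. This is a Vandermonde system whose nodes converge to the distinct numbers $1/(\ii l)$. Also $|q_*^{z_l}|\to1$, uniformly for $c_k\le1$. So for large $m$ it has a solution with $|\gamma_l|\le B_kc_k$, where $B_k$ depends only on $k$. For small $c_k$ we get $|h'|\le1/2$, and \cref{L:family} applies.

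Since $2^{-z_l}=1/(1+z_l)$, equation \eqref{E:vandermonde} gives
\[
  y(2^{-t}q_*)=2^{-t}q_*+(2^{k-t}-1)\Delta=2^{-t}(1+\Delta)-\Delta,\qquad t=0,\dots,k .
\]
The case $t=0$ and the inequality $q_*<R$ show that $q_*=p_\emptyset$. The claim now follows from \eqref{E:independent}.
\end{proof}

\begin{proof}[Proof of part 2]
Fix $\sigma'\in(\sigma,\pi)$. The $2\pi$-periodic function equal to $\pi-s$ on $(0,2\pi)$ has mean zero and only upward jumps. Its Fej\'er means therefore have derivative at least $-1$, and they converge to it on $(0,2\pi)$. Take a Fej\'er mean of high order, multiply it by a number slightly below $1$, and translate it. This gives $h$ as in \eqref{E:family} with $\min h'>-1$ and $h(-\sigma')=\sigma'$. \Cref{L:family} applies to it.

For fixed $s$ we have $\omega(y(e^{s/\omega})-1)\to s+h(s)$. The limit is strictly increasing and vanishes at $-\sigma'$. Hence $p_\emptyset=1-(\sigma'+o(1))/\omega$. Finally, $y(p_\emptyset/2)=p_\emptyset/2+O(\omega^{-2})$, so
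\[
  2x_1^*-1=1-2y(p_\emptyset/2)=\frac{\sigma'+o(1)}\omega . \qedhere
\]
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{P:upper}}{proposition 2}} \label{A:upper}

Fix a finite $m\ge2$ and $P\in\cP_m$. The letter $C$ denotes absolute constants, and $C_P$ denotes constants that may depend on $P$ and $m$. A subscript $j$ refers to the hierarchy of $j$ firms, so $f_0=y$ and $q_j=2^jp_j$.

\paragraph{Step 1: A recursion for the transforms.}
For $\xi<0$, define
\[
  a_j(z)=\int_0^{q_j}q^{-z}f_j'(q)\,dq,
  \qquad
  b_j(z)=z\int_{q_j}^{2q_{j-1}}(f_j(q)-1)\,q^{-z-1}dq\quad(j\ge1).
\]
Integrate by parts, substitute $f_j(2r)=(rf_{j-1}(r))'$, and integrate by parts again:
\begin{align*}
  a_j(z)+b_j(z)&=(2q_{j-1})^{-z}+z\int_0^{2q_{j-1}}f_j(q)q^{-z-1}dq\\
  &=2^{-z}(1+z)\Bigl[q_{j-1}^{-z}+z\int_0^{q_{j-1}}f_{j-1}(r)r^{-z-1}dr\Bigr]=\mu(z)a_{j-1}(z).
\end{align*}
Hence for $0\le i\le j$,
\begin{equation} \label{E:backward}
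  a_j=\mu^{j-i}a_i-\sum_{i<r\le j}\mu^{j-r}b_r .
\end{equation}

The functions $b_j$ are entire. By regularity, $f_j-1\ge0$ on $[q_j,2q_{j-1}]$. Its integral over this interval is $q_j(1-f_{j-1}(q_j/2))\le q_j$, which is the rescaled profit of the leader. Therefore
\begin{equation} \label{E:b}
  b_j(\xi)\ge0\quad\text{and}\quad|b_j(z)|\le|z|\,q_j^{-\xi}\qquad\text{for }\xi\ge0 .
\end{equation}

Write $y'(p)=\sum_{l=1}^{m-1}l\alpha_lp^{l-1}+O(p^{m-1})$, with $\alpha_1=1$. Then $a_0$ extends meromorphically to $\xi<m$. Its only possible poles are at $l=1,\dots,m-1$, with principal parts $l\alpha_l/(l-z)$. Away from the poles it is bounded on closed vertical strips of finite width. By \eqref{E:backward}, each $a_j$ extends to $\xi<m$ with polynomial growth on such strips, and $a_j-\mu^ja_0$ is entire.

Landau's theorem says that the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence \citep[Chapter~II, Theorem~5b]{widder}. Since $f_j'(q)\,dq$ is a probability measure on $(0,q_j]$, the integral defining $a_j$ thus converges for all $\xi<1$. By \eqref{E:backward} and \eqref{E:b},
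\begin{equation} \label{E:moment}
  q_j^{-\xi}\le a_j(\xi)\le\mu(\xi)^ja_0(\xi)\le\frac{C_P\,2^{j(1-\xi)}}{1-\xi},\qquad0<\xi<1 .
\end{equation}
Taking $\xi=1-1/j$ gives $1/q_j\le C_P\,j$ for $j\ge2$.

I claim that on $\Omega=\{z:0<\xi<m,\ |\mu(z)|>1\}$,
\begin{equation} \label{E:forward}
  a_j=\sum_{r>j}\mu^{j-r}b_r .
\end{equation}
The series converges locally uniformly on $\Omega$, by \eqref{E:b} and the bound on $1/q_r$. The set $\Omega$ contains no pole, because $\mu(l)\le1$ for $l\ge1$. It is connected, because $|\mu|$ increases in $|\tau|$ and exceeds $1$ when $|\tau|\ge\omega$. It contains the strip $0<\xi<1$. At non-real points of that strip, \eqref{E:moment} gives
\[
  |\mu(z)^{-r}a_r(z)|\le\bigl(\mu(\xi)/|\mu(z)|\bigr)^ra_0(\xi)\to0 .
\]
So \eqref{E:forward} follows there from \eqref{E:backward}, and on all of $\Omega$ by analytic continuation.

\paragraph{Step 2: Crossing the curve $|\mu|=1$.}
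The estimates obtained from \eqref{E:backward} and \eqref{E:forward} deteriorate as
\[
  D(z)=\min\bigl\{1,\bigl|\log|\mu(z)|\bigr|\bigr\}
\]
tends to zero. The following version of Riesz's device removes this loss.

\begin{lemma} \label{L:riesz}
Let $g$ be holomorphic near a closed disc with center $z_0$ and radius $\rho\le1$ that lies in $\xi\ge1/2$. If $|g|\le AD^{-d}$ on the disc, then $|g(z_0)|\le A(40e/\rho)^{2d}$.
\end{lemma}

\begin{proof}
On the disc, $\partial_\xi\log|\mu|\le2/3-\log2<-1/40$. So on each horizontal chord, $D\ge|\xi-\xi_0|/40$ for some $\xi_0$ on that chord. The integral of $\log(1/D)$ over the chord is thus at most $2\rho\log(40e/\rho)$, and its mean over the disc is at most $2\log(40e/\rho)$. Since $\log|g|$ is subharmonic, $\log|g(z_0)|$ is at most the mean of $\log|g|$ over the disc.
\end{proof}

\begin{lemma} \label{L:floor}
There is an absolute constant $\kappa\in(0,1)$ such that $q_j>\kappa$ for all sufficiently large $j$.
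\end{lemma}

\begin{proof}
Suppose that $q_I\le\kappa<1$ for infinitely many $I$. In the spirit of \citet{ekeland}, for each such $I$ choose $j$ to minimize $q_j(1+|j-I|)^2$. A minimizer exists because $1/q_j\le C_Pj$. The minimum is at most $\kappa$, so $q_j\le\kappa$, and $j\to\infty$ as $I\to\infty$. Minimality also gives
\begin{equation} \label{E:slow}
  q_j/q_r\le(1+|r-j|)^2\qquad\text{for all }r\ge0 .
\end{equation}
The function
\[
  g(z)=q_j^za_j(z)-\frac{q_j}{1-z}
\]
is holomorphic on $\xi<2$. I first show that $|g|\le C$ on $|z|\le3/2$ when $j$ is large.

Consider the set $|z|\le7/4$, $\xi\ge1/2$. There $|q_j^zb_r|\le2(1+|r-j|)^4$ by \eqref{E:b} and \eqref{E:slow}. After multiplication by $q_j^z$, the sum in \eqref{E:forward} is therefore at most $CD^{-5}$ in modulus where $|\mu|>1$. The same holds for the sum in \eqref{E:backward}, with $i=0$, where $|\mu|<1$. Since $\mu(1)=1$, we have $D\le2|1-z|$. Hence $|q_j/(1-z)|\le2/D$, and where $|\mu|<1$,
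\[
  |q_j^z\mu^ja_0|\le\frac{C_Pe^{-jD}}D\le\frac{C_P}{jD^2}\le D^{-2}
\]
for large $j$. Thus $|g|\le CD^{-5}$ on this set. \Cref{L:riesz} with $\rho=1/4$ gives $|g|\le C$ for $|z|\le3/2$, $\xi\ge3/4$. For $\xi\le3/4$, the representation
\begin{equation} \label{E:positive}
  q_j^za_j(z)=\int_0^{q_j}(q_j/q)^zf_j'(q)\,dq
\end{equation}
gives $|q_j^za_j(z)|\le q_j^{3/4}a_j(3/4)\le g(3/4)+4$. So $|g|\le C$ on the whole disc.

By \eqref{E:positive}, the Taylor coefficients of $q_j^za_j(z)$ at zero are non-negative, and the constant term is $1$. By Cauchy's estimate, the $r$-th coefficient of $g$ is at most $C(2/3)^r$ in modulus. Choose an absolute $r_0$ with $C\sum_{r>r_0}(5/6)^r\le1/2$. Then
\[
  g(5/4)\ge\frac12-\kappa\sum_{r=0}^{r_0}(5/4)^r .
\]
On the other hand, $\mu(5/4)<1$ and $b_r(5/4)\ge0$, so \eqref{E:backward} gives $g(5/4)\le4\kappa+o(1)$ as $j\to\infty$. These inequalities are incompatible if $\kappa$ is a small enough absolute constant.
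\end{proof}

\begin{lemma} \label{L:line}
For all sufficiently large $j$, $|a_j(z)/z|\le C^m$ on the whole line $\xi=m-1/m$.
\end{lemma}

\begin{proof}
Consider the strip $|\xi-(m-1/m)|\le1/(2m)$, which contains no pole. By \cref{L:floor} there is $i$ such that $|b_r(z)/z|\le\kappa^{-m}$ on it for all $r>i$. Where $|\mu|>1$, \eqref{E:forward} gives $|a_j/z|\le\kappa^{-m}/D$ for $j\ge i$. The part of the strip where $|\mu|<1$ is bounded. There \eqref{E:backward} gives
\[
  |a_j/z|\le\frac{C_P}{(j-i)D}+\frac{2\kappa^{-m}}D .
\]
So $|a_j/z|\le3\kappa^{-m}/D$ on the strip for large $j$. Apply \cref{L:riesz} with $\rho=1/(2m)$.
\end{proof}

\paragraph{Step 3: Low frequencies disappear in large markets.}
Let $\delta=1/20$. Fix a smooth even function $\chi$ that is non-increasing in $|u|$, equals $1$ for $|u|\le\delta/2$, vanishes for $|u|\ge\delta$, and satisfies $\|\chi^{(r)}\|_\infty\le C^{r+1}(r!)^2$. For example, convolve the indicator of an interval with a rescaled copy of the bump function $\exp(-1/(1-u^2))$. Repeated integration by parts gives an absolute $\beta>0$ with
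\begin{equation} \label{E:gevrey}
  \Bigl|\int\chi(u)e^{zu}du\Bigr|\le Ce^{\delta|\xi|-\beta\sqrt{|\tau|}} .
\end{equation}
Call a continuous integrable function $\varphi$ \emph{admissible} if its Fourier transform $\int\varphi(s)e^{-\ii\zeta s}ds$ vanishes for $|\zeta|>1$. Let $\lambda=(1-3/m)\omega$. For a sequence $\bn$, a number $Q\in(0,2]$, and $0\le t\le T$, define the deviation from the linear model by
\[
  e_t(u)=F_{\bn^t}(Qe^u/N)-\frac{Qe^u}{\prod_{s\le t}(1+n_s)} .
\]

\begin{lemma} \label{L:gap}
There is an absolute $m_0$ with the following property. If $m\ge m_0$, there is $N_0=N_0(P,m)>1$ such that for all $\bn$ with $N(\bn)\ge N_0$, all $t$ and $Q$ as above, and all admissible $\varphi$,
\[
  \Bigl|\int\chi(u)\varphi(\lambda u)e_t(u)\,du\Bigr|\le\exp(-2^{m/4})\,\|\varphi\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\|\varphi\|_1=1$, $\psi(u)=\chi(u)\varphi(\lambda u)$, and $\Psi(z)=\int\psi(u)e^{zu}du$. Fourier inversion for $\varphi$ and \eqref{E:gevrey} give
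\begin{equation} \label{E:Psi}
  |\Psi(z)|\le C^m\exp\bigl(-\beta\sqrt{(|\tau|-\lambda)_+}\bigr),\qquad0\le\xi\le m .
\end{equation}
Set $J=\log_2N$, $L=\lceil2^{m/3}\rceil$, and $j=\lfloor J\rfloor-L$. Take $N$ so large that \cref{L:floor,L:line} apply to $j$. For large $m$ we have $2e^\delta2^{-L}<\kappa$, so $Qe^u/N<p_j$ on the support of $\psi$.

Extend $F_j$ from $(0,p_j]$ to $(0,\infty)$ by the constant $1$. For $0<\xi<1$, the integral of this function against $p^{-z-1}dp$ is $2^{jz}a_j(z)/z$. The averaging operator $F\mapsto p^{-1}\int_0^pF$ divides such a transform by $1+z$, and on $(0,p_j]$ it takes $F_i$ to $F_{i-1}$ for $1\le i\le j$. Applying it $j$ times gives a function $Y\ge0$ with $Y=y$ on $(0,p_j]$ and
\[
  \int_0^\infty Y(p)p^{-z-1}dp=\frac{a_j(z)}{z\mu(z)^j},\qquad0<\xi<1 .
\]
Let $M(z)=\prod_{s>t}(1+n_sz)$, so that $F_{\bn^t}=M(\theta)Y$ at the relevant markups. Moving the derivatives to $\psi$ and using Fourier inversion,
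\[
  \int\psi(u)F_{\bn^t}(Qe^u/N)\,du=\frac1{2\pi\ii}\int_{\xi=1/2}\frac{a_j(z)}{z\mu(z)^j}\,M(z)\Bigl(\frac QN\Bigr)^z\Psi(z)\,dz .
\]
Move the line to $\xi=m-1/m$. This is allowed because $\Psi$ decays faster than any power of $|\tau|$. As $a_j\mu^{-j}$ has the same principal parts as $a_0$ in this strip, the poles contribute
\[
  \sum_{l=1}^{m-1}\alpha_lM(l)(Q/N)^l\Psi(l).
\]
The term $l=1$ is the integral of $\psi$ against the linear part subtracted in $e_t$. By \cref{L:multiplier}, each other term is at most $C_P\mu(l)^J$ in modulus. This tends to zero as $N\to\infty$.

On the new line, $|M(z)N^{-z}|\le|\mu_\bn(z)|\le|\mu(z)|^J$ by \cref{L:multiplier}. By \cref{L:line}, the remaining integral is therefore at most
\[
  C^m\int|\mu(z)|^{J-j}|\Psi(z)|\,d\tau,\qquad\text{where }L\le J-j<L+1 .
\]
Split it at $|\tau|=\tau_1=(1-2/m)\omega$. For $|\tau|\le\tau_1$ and large $m$,
\[
  |\mu(z)|\le2^{1/m}\Bigl(1-\frac2m+\frac{1+m}\omega\Bigr)\le1-\frac1m .
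\]
This part is at most $C^me^{-L/m}$. For $|\tau|>\tau_1$ and large $m$, we have $|\mu(z)|\le|\tau|$, $|\tau|-\lambda\ge|\tau|/m$, and $(L+1)\log|\tau|\le\frac\beta2\sqrt{|\tau|/m}$. By \eqref{E:Psi}, this part is at most
\[
  C^m\int_{\tau_1}^\infty\exp\Bigl(-\frac\beta2\sqrt{\tau/m}\Bigr)d\tau .
\]
Both parts are below $\frac13\exp(-2^{m/4})$ once $m$ exceeds an absolute constant. So is the sum of the terms with $l\ge2$, once $N$ is large.
\end{proof}

\paragraph{Step 4: A rough location of the equilibrium.}
I need one more test function. If $w\ne0$ is real, even, smooth, and supported in $(-1/2,1/2)$, then the square of its Fourier transform is an admissible Schwartz function. Normalized to a probability density, it has mean zero and variance $\|w'\|_2^2/\|w\|_2^2$. Fix $\varepsilon>0$. Letting $w$ approximate $\cos\pi\zeta$, we obtain such a density $K$ with variance at most $\pi^2+\varepsilon$.

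\begin{lemma} \label{L:margin}
For all sufficiently large $m$, independently of $P$, and all sufficiently large $N$,
\[
  |\log q_\bn|\le3\delta\qquad\text{and}\qquad p_{\bn^1}\ge e^\delta p_\bn .
\]
\end{lemma}

\begin{proof}
For large $m$, the weight $\chi(u)K(\lambda u)$ has mass at least $1/(2\lambda)$. By \cref{L:gap}, the mean of $e_0(u)=f_\bn(Qe^u)-Qe^u$ under this weight is at most $1/100$ in modulus when $N\ge N_0$.

If $q_\bn>e^{3\delta}$, then $Q=e^{2\delta}$ gives $e_0\le1-e^\delta<-1/100$ on $[-\delta,\delta]$, a contradiction.

Suppose that $q_\bn<e^{-3\delta}$. If $p_{\bn^1}\ge e^{2\delta}p_\bn$, then $Q=e^\delta q_\bn$ gives $e_0\ge1-e^{-\delta}>1/100$ on $[-\delta,\delta]$, again a contradiction. Hence $p_{\bn^1}<e^{2\delta}p_\bn$, and so $q_{\bn^1}<e^{2\delta}q_\bn/2<e^{-3\delta}$. Repeat the argument up to the first $t$ with $N(\bn^t)<N_0$. Since $t\le\log_2N$,
\[
  p_{\bn^t}\le e^{2\delta t}/N\le N^{-1/2}.
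\]
Only finitely many sequences have a product below $N_0$, and each has a positive markup. So this is impossible for large $N$. Thus the first claim holds for all $N\ge N_1$, say.

If $N(\bn^1)\ge N_1$, then $p_{\bn^1}/p_\bn\ge2e^{-6\delta}>e^\delta$. Otherwise $p_{\bn^1}$ takes one of finitely many positive values, while $p_\bn\le2/N\to0$.
\end{proof}

\paragraph{Step 5: Single crossing.}
Fix $k$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They are uniform over $P\in\cP_m$ and over all sequences with at least $k$ periods for which \cref{L:gap,L:margin} apply. Take $Q=q_\bn$ and set
\[
  \chi_\lambda(s)=\chi(s/\lambda),\qquad E_t(s)=\lambda^{t+1}e_t(s/\lambda),\qquad\sigma=\lambda(q_\bn-1)=-E_0(0).
\]
For each fixed admissible $\varphi$, \cref{L:gap} gives
\begin{equation} \label{E:orthogonal}
  \int\chi_\lambda\,\varphi\,E_t\,ds=o(1),\qquad t=0,\dots,k .
\end{equation}
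For $|s|\le\delta\lambda$, let
\[
  G(s)=\lambda\bigl(f_\bn(q_\bn e^{s/\lambda})-1\bigr)=E_0(s)+\sigma+q_\bn s+O(s^2/\lambda).
\]
By regularity and \cref{L:margin}, $sG(s)\ge0$ on this interval, and $G$ is increasing for $s\le0$.

The functions $sK(s\mp\pi)$ are admissible. By \eqref{E:orthogonal},
\[
  0\le\int\chi_\lambda(s)\,sK(s\mp\pi)\,G(s)\,ds\le\sigma\bigl(\pm\pi+o(1)\bigr)+q_\bn(2\pi^2+\varepsilon)+o(1).
\]
Choose the sign opposite to that of $\sigma$. This shows first that $\sigma=O(1)$, hence that $q_\bn=1+o(1)$, and then that
\begin{equation} \label{E:sigma}
  |E_0(0)|=|\sigma|\le2\pi+\varepsilon/\pi+o(1).
\end{equation}

\paragraph{Step 6: Later periods.}
Let $\|E\|_{(r)}=\int\chi_\lambda(s)(1+|s|)^{-r}|E(s)|\,ds$. I show by induction that
\begin{equation} \label{E:induction}
  E_t(0)=O(1)\quad\text{and}\quad\|E_t\|_{(4+t)}=O(1),\qquad t=0,\dots,k .
\end{equation}

Let $W$ be the convolution of $K$ with $(1+|s|)^{-4}$. It lies between two positive multiples of $(1+|s|)^{-4}$, and both $W$ and $sW$ are admissible. Since $G-E_0=O(1+|s|)$, \eqref{E:orthogonal} gives
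\[
  \int\chi_\lambda|s|W|G|=\int\chi_\lambda sWG=O(1),
  \qquad
  \int\chi_\lambda WG=O(1).
\]
On $[-1,0]$, monotonicity gives $|G|\le\int_{-2}^{-1}|G|=O(1)$. So the first estimate bounds $\int_{s<0}\chi_\lambda W|G|$, and the second then bounds $\int_{s>0}\chi_\lambda W|G|$. With \eqref{E:sigma}, this proves \eqref{E:induction} for $t=0$.

For $t\ge1$, we have $e_{t-1}=e_t+n_te_t'$, that is, $E_{t-1}=E_t/\lambda+n_tE_t'$. Solving this equation on $|s|\le\delta\lambda$ gives
\[
  E_t(s)=e^{-s/(\lambda n_t)}E_t(0)+U(s),\qquad|U(s)|\le2\Bigl|\int_0^s|E_{t-1}(v)|\,dv\Bigr| .
\]
As $\chi_\lambda$ is non-increasing in $|s|$, Fubini's theorem gives $\|U\|_{(4+t)}\le\|E_{t-1}\|_{(3+t)}=O(1)$. The exponential lies between $1/2$ and $2$. So \eqref{E:orthogonal} with $\varphi=K$ gives $E_t(0)=O(1)$, and then $\|E_t\|_{(4+t)}=O(1)$. This proves \eqref{E:induction}.

Finally, $1-\theta$ annihilates linear functions of $p$. By \eqref{E:equilibrium},
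\[
  1-\hX_k=(1-\theta)F_{\bn^k}(p_\bn)=e_k(0)-e_k'(0)=\Bigl(1+\frac1{n_k}\Bigr)e_k(0)-\frac{e_{k-1}(0)}{n_k}.
\]
Therefore
\[
  |\hX_k-1|\le\lambda^{-k}|E_{k-1}(0)|+2\lambda^{-k-1}|E_k(0)|=O(2^{-km}).
\]
This proves the first claim for all $m$ above a threshold that depends only on $k$. For smaller $m$, use $|\hX_k-1|\le1$ and enlarge $C_k$. For $k=1$, \eqref{E:sigma} gives the second claim, since $\varepsilon$ was arbitrary and $\lambda/2^m\to1$. \qed

\subsection{Proof of \texorpdfstring{\cref{C:smooth}}{corollary 1}}

Since $P\in\cP_m$ for every $m$, \cref{P:upper} gives $1-X_s^*=x_s^*+o(1)$ as $N\to\infty$, for each $s\le t$. This also holds for $s=0$ with $X_0^*=0$ and $x_0^*=1$. As $1-X_{s-1}^*=1-X_s^*+n_sx_s^*$, we get $x_{s-1}^*=(1+n_s)x_s^*+o(1)$. The first limit follows by induction.

Applying \eqref{E:sigma} for every large $m$ shows that $q_\bn\to1$. Hence $N(1-X_T^*)=Ny(q_\bn/N)\to1$. \qed

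\subsection{Proof of \texorpdfstring{\cref{P:slow}}{proposition 3}}

Let $z$ be a root of \eqref{E:root} with $\xi\ge4$, so that $15\le|z|\le2^\xi$. For $V\ge1$ and $u=\log p$, let
\[
  v_{z,V}(p)=p^ze^{-u^2/(2V)} .
\]
This function is smooth on $[0,\infty)$, and all its derivatives vanish at zero.

Let $Z$ be a standard normal variable and $\zeta=-u/V+\ii Z/\sqrt V$. Then $e^{-(u+s)^2/(2V)}=e^{-u^2/(2V)}\mathbb Ee^{s\zeta}$. Differentiating in $s$ shows that for every polynomial $M$,
\[
  M(\theta)v_{z,V}=v_{z,V}\,\mathbb EM(z+\zeta).
\]
Take $M(z)=z^d\prod_t(1+n_tz)$ with $d\in\{0,1\}$. Since $|1+n_tz|\ge n_t|z|$, we have $|M(z+\zeta)|\le|M(z)|e^{b|\zeta|}$, where $b=(T+1)/|z|$. Moreover,
\[
  \mathbb Ee^{b|\zeta|}\le2\exp\bigl((b|u|+b^2/2)/V\bigr).
\]
At $p=q/N$ with $0<q\le2$, we have $T\le1+|u|/\log2$. Hence $b\le(|u|+2)/10$ and $b|u|+b^2/2\le u^2/4+1/8$. Using $|\mu_\bn(z)|\le1$ from \cref{L:multiplier}, we obtain
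\begin{equation} \label{E:damped}
  \bigl|M(\theta)v_{z,V}(q/N)\bigr|\le3|z|^dq^\xi e^{-u^2/(4V)},\qquad0<q\le2 .
\end{equation}

Choose roots $z_l$ with real parts $\xi_l\ge l+3$, for $l\ge1$. Choose positive weights with $w_{l+1}\le w_l/100$ and $w_l\le100^{-l}2^{-(l+1)\xi_l}$. Set
\[
  y(p)=p+\sum_{l\ge1}w_l\Re v_{z_l,V_l}(p),
\]
with $V_l\ge1$ still to be chosen. The derivatives of $e^{-u^2/(2V)}$ of any given order are bounded uniformly in $V\ge1$. So for $l\ge r$, the $r$-th derivative of the $l$-th term on $[0,2]$ is at most $w_l|z_l|^r2^{\xi_l}\le100^{-l}$ times a constant depending only on $r$. Thus $y$ is smooth on $[0,2]$, with $y'(0)=1$. By \eqref{E:damped}, $f_\bn(0+)=0$ and $|f_\bn'-1|\le3\sum_l100^{-l}<1/4$ on $(0,2]$. By \cref{L:criterion}, $P\in\cP_\infty$ for every choice of the $V_l$.

Write $d_T(q)=f_T(q)-q$ for the hierarchy of $T$ firms. I choose $T_l$ and $V_l$ recursively. First take $T=T_l>T_{l-1}$ so large that $\varepsilon_T\le w_l/5$, and that the terms with index below $l$ contribute at most $w_l/100$ in modulus to $d_T$ and to $d_{T-1}$ on $(0,1]$. This is possible because of the last factor in \eqref{E:damped}. The terms with index above $l$ contribute at most $3w_l/99$ there, whatever their parameters. As $V_l\to\infty$, the contribution of the $l$-th term to $d_T(1)$ tends to $w_l\Re\mu(z_l)^T=w_l$. Take $V_l$ so that it is at least $0.9w_l$.

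Then $f_T(1)\ge1+0.85w_l$. Since $f_T'\le5/4$, we get $1-q_T\ge0.68w_l$. Also, by \eqref{E:damped},
\[
  |d_{T-1}(q_T/2)|\le3\cdot2^{-4}w_l+0.05w_l\le0.24w_l .
\]
The leader produces $x_1^*=1-f_{T-1}(q_T/2)$. Therefore, for every $T=T_l$,
\[
  2x_1^*-1=1-q_T-2d_{T-1}(q_T/2)\ge w_l/5\ge\varepsilon_T .
\]
This completes the proof. \qed

\end{document}
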